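\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vmargin=3cm,hmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}

\title{The Critical Correlation for Noise Sensitivity of Deep Boolean Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep sign networks of width $n$ whose Gaussian weights have correlation $\rho$ within each column. Jonasson, Steif and Zetterqvist asked whether there is a cutoff in $\rho$ between noise sensitivity and noise stability. We prove that there is one, at $1-\rho\sim(\log\log n)^2/(4\log 2\,\log n)$. The critical window has width $1/\log n$, its centre solves an explicit equation, and inside it the noise covariance follows a logistic curve. We also give a necessary and sufficient condition for noise sensitivity that covers all correlations and all depths.
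\end{abstract}

\section{Introduction}

How similar must the neurons of a deep random network be before the network stops amplifying noise? If the neurons of a layer have independent weights, a few flipped input bits spread until the output is unrelated to the original one. If they have identical weights, the network computes a weighted majority and is robust. This paper locates the transition between these two behaviours.

We use the model of Jonasson, Steif and Zetterqvist \cite{JSZ}. For a correlation $\rho=\rho_n\in[0,1)$, the $n\times n$ weight matrices are
\[\theta_t(i,j)=\sqrt\rho\,\nu_t(j)+\sqrt{1-\rho}\,\psi_t(i,j),\]
where all $\nu_t(j)$ and $\psi_t(i,j)$ are independent standard Gaussians. Given a depth $T=T_n\geq1$ and a Boolean function $h=h_n$, the input $\omega=\omega_0\in\{-1,1\}^n$ is classified by
\[\omega_t=\sign(\theta_t\omega_{t-1}),\quad t=1,\ldots,T,\qquad f_n(\omega)=h(\omega_T).\]

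Three results of \cite{JSZ} form our starting point; the terminology is recalled in Section \ref{sec:def}. For $\rho=0$, their Theorem 3.1 gives sensitivity to noise of size $\epsilon_n\gg1/n$ when $T_n/\log(1/\epsilon_n)\to\infty$. Their Theorem 3.3 gives sensitivity when $\rho_n$ is bounded away from $0$, $h_n$ is odd with a sharp threshold, and
\[1-\rho_n>\frac{4(\log\log n)^3}{\log n},\qquad T_n\geq e^{4(\log\log n)^2}.\]
Their Theorem 3.5 gives stability when $1-\rho_n<\log\log n/(18\log n)$, provided that $h_n$ has a sharp threshold or $T_n\geq(\log n)^{1/4}$. In their last section they ask whether a cutoff separates the last two regimes, and where it lies. Jonasson \cite{J} later treated independent weights with Gaussian biases, and showed that depth $T_n\gg\log\log n$ is enough for quenched sensitivity there, up to an upper limit on the depth. We know of no later work on the cutoff question.

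We show that the cutoff exists and that neither of the two known orders is the true one. There is an explicit $\rho_n^*$ with
\[1-\rho_n^*\sim\frac{(\log\log n)^2}{4\log2\,\log n}\]
such that, for $\rho_n=\rho_n^*-s/\log n$, sufficient depth and, say, $h_n$ the majority function,
\[\Cov(f_n(\omega),f_n(\omega^\epsilon))\longrightarrow\frac2\pi\arcsin(1-2\epsilon)\cdot\frac1{1+e^s}.\]

The reason is a race between two rare events. For $\rho$ near $1$, the images of two inputs are almost always nearly equal or nearly opposite. They switch between these positions at a rate $\alpha$, and they become exactly equal or opposite, for good, at a rate $\beta$. We compute both rates up to a factor $1+o(1)$.

Several tools come from earlier work. The Markov chain of disagreements, its planar representation and the idea of stopping it when it crosses $1/2$ are from \cite{JSZ}. The repeated square root growth behind the time scale $\log\log n$ appears in \cite{JSZ,J}. The constant $1/(4\log2)$ is the one known for small deviations of geometrically weighted sums of squared Gaussians \cite{A}, and the product of Gaussian moments in Lemma \ref{lem:prod} occurs for iterated Brownian motion \cite{T,CK}. The passage from conditional probabilities to a Poisson limit is classical \cite{F,DR}. The remaining sections contain the following.

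\begin{itemize}
\item[] {\bf Section \ref{sec:def}:} The definitions, the two rates and the critical correlation.
\item[] {\bf Section \ref{sec:net}:} The three main theorems, and lemmas valid for all $\rho$.
\item[] {\bf Section \ref{sec:strong}:} The analysis of the race as $\rho\to1$.
\item[] {\bf Section \ref{sec:all}:} The extension to all $\rho$ and all $h$, and the proofs of the theorems.
\end{itemize}

\section{Sensitivity, stability and the critical correlation}\label{sec:def}

For uniform $\omega\in\{-1,1\}^n$, let $\omega^\epsilon$ be obtained by flipping the bits independently with probability $\epsilon\leq1/2$. Every fixed function $f$ has $\Cov(f(\omega),f(\omega^\epsilon))\geq0$; see \cite{OD}. We use the extensions to random functions, given in \cite{JSZ}, of the notions of \cite{BKS}.

\begin{definition}
The sequence $\{f_n\}$ is {\bf annealed QNS} (quantitatively noise sensitive) {\bf at level $\{\epsilon_n\}$} if $\Cov(f_n(\omega),f_n(\omega^{\epsilon_n}))\to0$, where the covariance is over inputs and weights. It is {\bf quenched QNS} at that level if the conditional covariance given the weights tends to $0$ in probability. It is {\bf noise stable} if $\lim_{\epsilon\to0}\limsup_n\Pb(f_n(\omega)\neq f_n(\omega^\epsilon))=0$.
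\end{definition}

For stability, the quenched and annealed notions agree \cite[Theorem 2.1]{JSZ}.

\begin{definition}
The sequence $\{h_n\}$ is {\bf consistent} if, for $s=\pm1$, we have $\Pb(h_n(x)=s)\to1$ whenever the bits of $x$ are i.i.d.\ and each equals $s$ with probability tending to $1$.
\end{definition}

Majority, the dictator $x\mapsto x(1)$ and all sequences with a sharp threshold at $1/2$ in the sense of \cite{JSZ} are consistent.

Put $\lambda=\lambda_n=(1-\rho_n)/\rho_n\in(0,\infty]$ and
\[F(z)=\prod_{k\geq1}(1+2^{-k}z)^{-1/2},\qquad Q=\prod_{k\geq1}(1-2^{-k}).\]
For $\lambda\leq1$ the two rates are
\begin{equation}\label{eq:rates}
\alpha=\alpha_n=\frac{F(1/\lambda)}{\pi\sqrt\lambda},\qquad \beta=\beta_n=\frac{n^{-\lambda}}{\sqrt{\pi Q\lambda\log n}}.
\end{equation}
For $\lambda>1$ we give $\alpha$ its value at $\lambda=1$, and $\beta$ will not be needed. Note that $\log(2\alpha/\beta)$ equals
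\[\Psi_n(\lambda)=\lambda\log n+\log F(1/\lambda)+\tfrac12\log\big(4Q\pi^{-1}\log n\big).\]
This function increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$.

\begin{definition}
The {\bf critical correlation} is $\rho_n^*=1/(1+\lambda_n^*)$, where $\Psi_n(\lambda_n^*)=0$.
\end{definition}

Throughout, $\ell=\log(1/\lambda)$, $C$ denotes positive absolute constants, and whp means with probability tending to $1$. Inequalities are claimed for large $n$, and the index $n$ is often dropped.

\begin{lemma}\label{lem:crit}
We have $\lambda_n^*\sim(\log\log n)^2/(4\log2\,\log n)$. If $\lambda\to0$, then $\log(1/\alpha)\sim\ell^2/(4\log2)$ and, for every $s\in[-\infty,\infty]$,
\[\log(2\alpha/\beta)\to s\quad\Longleftrightarrow\quad(\rho_n^*-\rho_n)\log n\to s.\]
\end{lemma}

\begin{proof}
Replacing $\log(1+2^{-k}z)$ by $\max(0,\log(2^{-k}z))$ causes a bounded total error. Hence
\begin{equation}\label{eq:F}
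-\log F(z)=\frac{(\log z)^2}{4\log2}-\frac{\log z}4+O(1),\qquad z\geq1/2.
\end{equation}
This gives the claim on $\alpha$. For fixed $\kappa>0$ it also gives $\Psi_n(\kappa(\log\log n)^2/\log n)=(\kappa-1/(4\log2)+o(1))(\log\log n)^2$, which locates $\lambda_n^*$. Finally,
\[\Psi_n'(\lambda)=\log n+\frac1{2\lambda}\sum_{k\geq1}\frac1{1+2^k\lambda}\]
is at least $\log n$ everywhere, and is $(1+o(1))\log n$ uniformly on $[\lambda_n^*/2,2\lambda_n^*]$. So $\Psi_n(\lambda)\to s$ exactly when $(\lambda-\lambda_n^*)\log n\to s$. Now use $\rho_n^*-\rho_n=\rho_n\rho_n^*(\lambda-\lambda_n^*)$.
\end{proof}

\section{Random Boolean networks with correlated weights}\label{sec:net}

For a noise level $\epsilon=\epsilon_n\in(0,1/2]$, define
\[L=\log_2\log_2(1/\epsilon),\qquad t_0=\lfloor L\rfloor+1,\qquad T'=T_n'=\max(T_n-L,0).\]
It takes about $L$ layers to forget how small the perturbation was, so $T'$ is the effective depth.

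\begin{theorem}\label{th:sens}
Let $\rho_n\in[0,1)$ and $T_n\geq1$ be arbitrary, and let $\epsilon_n\leq1/4$ satisfy $n\epsilon_n\to\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $(\rho_n^*-\rho_n)\log n\to+\infty$ and $\alpha_nT_n'\to\infty$.
\item[(ii)] For all $\{h_n\}$, the sequence $\{f_n\}$ is quenched QNS at level $\{\epsilon_n\}$.
\item[(iii)] For all odd $\{h_n\}$, it is annealed QNS at level $\{\epsilon_n\}$.
\item[(iv)] For $h_n(x)=x(1)$, it is annealed QNS at level $\{\epsilon_n\}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:profile}
Let $\rho_n\to1$, let $T_n\geq1$ be arbitrary and let $\{h_n\}$ be consistent.
\begin{itemize}
\item[(i)] Let $0<\epsilon_n\leq1/2$. Let $\omega,\eta$ be inputs, independent of the weights, whose Hamming distance divided by $n\epsilon_n$ tends to $1$ in probability. Then
\[\Cov(f_n(\omega),f_n(\eta))=\frac2\pi\arcsin(1-2\epsilon_n)\,\Gamma_n+o(1),\qquad\Gamma_n=\frac{\beta+2\alpha e^{-(2\alpha+\beta)T'}}{2\alpha+\beta}.\]
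\item[(ii)] Fix $s\in\mathbb R$ and $\epsilon\in(0,1/2]$. If $\rho_n=\rho_n^*-s/\log n$ and $\alpha_nT_n\to\infty$, then
\[\Cov(f_n(\omega),f_n(\omega^\epsilon))\to\frac2\pi\arcsin(1-2\epsilon)\cdot\frac1{1+e^s}.\]
The depth condition holds, for example, if $T_n\geq e^{0.37(\log\log n)^2}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:stab}
Let $\rho_n\to1$.
\begin{itemize}
\item[(i)] For consistent $\{h_n\}$, the sequence $\{f_n\}$ is noise stable if and only if $\min(\alpha_nT_n,\alpha_n/\beta_n)\to0$. In particular, it is stable at every depth if $(\rho_n^*-\rho_n)\log n\to-\infty$.
\item[(ii)] If $(\rho_n^*-\rho_n)\log n\to-\infty$ and $T_n\min(1,\beta_n)\to\infty$, it is noise stable for all $\{h_n\}$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark.} These results contain Theorems 3.1(ii)--(iii), 3.3(ii)--(iii) and 3.5(ii) of \cite{JSZ}. Sensitivity no longer requires a sharp threshold or a lower bound on $\rho_n$. When $\rho_n$ is bounded away from $1$, condition (i) of Theorem \ref{th:sens} reads $T_n-\log_2\log(1/\epsilon_n)\to\infty$.

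\subsection{A single layer}

Let $d(x,y)$ be the fraction of bits where $x,y\in\{-1,1\}^n$ differ. Put $v=d(x,y)$ and $\varphi=\arcsin\sqrt v$. There are orthonormal vectors $e_1,e_2$ with
\[x/\sqrt n=e_2\cos\varphi+e_1\sin\varphi,\qquad y/\sqrt n=e_2\cos\varphi-e_1\sin\varphi.\]
A weight vector gives $x$ and $y$ opposite signs exactly when its $(e_1,e_2)$-coordinates lie in the double cone
\[\mathcal C_v=\{(z_1,z_2):|z_2|\cos\varphi<|z_1|\sin\varphi\}.\]
Row $i$ of $\theta_t/\sqrt{1-\rho}$ has coordinates $W+\xi^{(i)}$, where $W=\lambda^{-1/2}(\nu_t\cdot e_1,\nu_t\cdot e_2)$ and the $\xi^{(i)}$ are independent copies of a standard planar Gaussian $\xi$. Given $W=w$, the number of disagreements after the layer is thus $\Bin(n,g_w(v))$, where $g_w(v)=\Pb(w+\xi\in\mathcal C_v)$ is increasing in $v$. By rotational invariance,
\[\E g_W(v)=g_0(v)=g(v):=\tfrac2\pi\arcsin\sqrt v.\]

Write $(|w_1|,|w_2|)=(r\cos\vartheta,r\sin\vartheta)$ with $\vartheta\in[0,\pi/2]$, and define
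\[\mu(z)=\E|z+\xi_1|,\qquad A(r,\vartheta)=\sqrt{2/\pi}\;e^{-r^2\sin^2\vartheta/2}\,\mu(r\cos\vartheta).\]
We freely use the elementary bounds
\[\tfrac2\pi\sqrt v\leq g(v)\leq\sqrt v,\qquad\varphi\leq\sqrt v\,(1+v),\qquad\max(|z|,\sqrt{2/\pi})\leq\mu(z)\leq|z|+1.\]
Parts (i) and (v) of the next lemma are variants of Lemmas 3.3 and 3.6 of \cite{JSZ}. Parts (ii) and (iv) match to first order, and they are what makes exact constants possible.

\begin{lemma}\label{lem:one}
The average of $A(r,\cdot)$ over $[0,\pi/2]$ is $2/\pi$. Moreover,
\begin{itemize}
\item[(i)] $g_w(v)\geq e^{-w_2^2/2}g(v)$ and $1-g_w(v)\geq e^{-w_1^2/2}g(1-v)$,
\item[(ii)] $g_w(v)\geq A(r,\vartheta)\sqrt v\,(1-Cv\mu(w_1)^2)$,
\item[(iii)] $1-g_w(v)\geq C^{-1}e^{-2v(r+1)^2}$ if $v\leq1/2$,
\item[(iv)] $g_w(v)\leq\varphi A(r,\vartheta-\varphi)$ if $\vartheta>\varphi$,
\item[(v)] $|g_w(v)-\mathbf 1_{\{\vartheta<\varphi\}}|\leq e^{-r^2\sin^2(\vartheta-\varphi)/2}$.
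\end{itemize}
\end{lemma}

\begin{proof}
Since $\cosh\geq1$, we have $\Pb(|w_2+\xi_2|<z)\geq e^{-w_2^2/2}\Pb(|\xi_2|<z)$. Therefore
\[g_w(v)\geq e^{-w_2^2/2}\,\Pb(|\xi_2|<|w_1+\xi_1|\tan\varphi).\]
As $|w_1+\xi_1|$ stochastically dominates $|\xi_1|$, the first half of (i) follows. Exchanging the coordinates gives the second half. For (ii), use in the same display that $\tan\varphi\geq\sqrt v$, that $\Pb(|\xi_2|<z)\geq\sqrt{2/\pi}(z-z^3/6)$ and that $\E|w_1+\xi_1|^3\leq C\mu(w_1)^3$.

For (iii), the event $|w_1+\xi_1|\leq r+1$ has probability at least $1/2$. Also $\tan^2\varphi\leq2v$ and $\Pb(|w_2+\xi_2|>z)\geq\Pb(|\xi_2|>z)\geq C^{-1}e^{-z^2}$.

Integrating the Gaussian density along each line through the origin gives
\[g_w(v)=\frac12\int_{\vartheta-\varphi}^{\vartheta+\varphi}A(r,z)\,dz.\]
The function $A(r,\cdot)$ is even, has period $\pi$ and decreases on $[0,\pi/2]$. Taking $v=1$ gives its average. If $\vartheta>\varphi$, the range of integration lies in $[\vartheta-\varphi,\pi-(\vartheta-\varphi)]$, which gives (iv).

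Finally, $w$ is at distance $r|\sin(\vartheta-\varphi)|$ from the two lines bounding $\mathcal C_v$, and $\Pb(|\xi|>z)=e^{-z^2/2}$. This gives (v).
\end{proof}

\subsection{Several layers}

Fix deterministic inputs $\omega,\eta$ and put
\[V_t=d(\omega_t,\eta_t),\qquad c_t=1-2V_t,\qquad\bar V_t=\min(V_t,1-V_t).\]
Let $\F_t$ be generated by the $\nu_s,\psi_s$ with $s\leq t$. The vector $W_t=\lambda^{-1/2}(Z_t',Z_t)$ used in layer $t$ is independent of $\F_{t-1}$, so all $Z_t',Z_t$ are i.i.d.\ standard Gaussians. For $\rho>0$, the length $R_t$ and angle $\vartheta_t$ of $W_t$ are independent, $\vartheta_t$ is uniform, and $\Pb(R_t^2/2>z)=e^{-\lambda z}$. For $\rho=0$ we have $W_t=0$. Since $\E V_t=\E g(V_{t-1})\leq\sqrt{\E V_{t-1}}$,
\begin{equation}\label{eq:jensen}
\E V_t\leq V_0^{2^{-t}}.
\end{equation}

The next lemma is the standard Hermite expansion of a network kernel; compare \cite{DFS}.

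\begin{lemma}\label{lem:series}
For every $h$ and $T\geq1$ we have $\E f(\omega)f(\eta)=H_T(c_0)$, where $H_T$ is a power series with nonnegative coefficients summing to $1$. It is odd if $h$ is odd. If $H_T^+$ and $H_T^-$ are its even and odd parts, then $H^\pm_{T-t}(c_t)$, $0\leq t<T$, are martingales.
\end{lemma}

\begin{proof}
Given layers $2,\ldots,T$, the output $f(\omega)$ is a $\pm1$-valued function of the standard Gaussian vector $(\nu_1\cdot\omega,\psi_1\omega)/\sqrt n$. The output $f(\eta)$ is the same function of a $c_0$-correlated copy. The expected product is $\sum_ka_kc_0^k$, where $a_k$ is the squared norm of the degree $k$ Hermite component of this function \cite[Chapter 11]{OD}. Now average over the other layers. If $h$ is odd, so is the function.

By independence of the layers, $H_{T-t}(c_t)=\E[f(\omega)f(\eta)\mid\F_t]$. Replacing $\eta$ by $-\eta$ shows that $H_{T-t}(-c_t)$ is a martingale too.
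\end{proof}

\begin{lemma}\label{lem:escape}
Suppose that $\lambda\geq\lambda_n^*/2$, $1/(2n)\leq\epsilon\leq1/2$ and $\bar V_0\geq\epsilon/2$. Then whp
\[\bar V_t\geq(1-n^{-1/16})e^{-R_t^2/2}g(\bar V_{t-1})\qquad\text{for all }1\leq t\leq\log n.\]
If also $\lambda\leq1$, the variables $\lambda\log(1/\bar V_{t_0})$ are tight.
\end{lemma}

\begin{proof}
Suppose that $\bar V_{t-1}\geq1/n$ and $R_t^2/2\leq\frac14\log n$. By Lemma \ref{lem:one}(i), both $g_{W_t}(V_{t-1})$ and its complement are at least $e^{-R_t^2/2}g(\bar V_{t-1})\geq n^{-3/4}/2$. By Chebyshev's inequality, the first failure therefore occurs at step $t$ with probability at most $n^{-\lambda/4}+4n^{-1/8}$. This is $o(1/\log n)$ by Lemma \ref{lem:crit}.

When there is no failure, $\log(1/\bar V_t)\leq\frac12\log(1/\bar V_{t-1})+R_t^2/2+1$. Iterate up to $t_0\leq\log n$, and use $2^{-t_0}\log(2/\epsilon)\leq2$ and $\E[\lambda R_t^2/2]=1$.
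\end{proof}

\section{Strongly correlated networks}\label{sec:strong}

In this section $\lambda\to0$. We put
\[\delta=\lambda^{1/25},\qquad K=\lceil4\log_2(1/\lambda)\rceil,\qquad x_n=\lambda\log n,\qquad G(z)=\Pb(Z_1^2/2>z).\]
Recall that $G(z)\asymp e^{-z}(1+z)^{-1/2}$ for $z\geq0$, and $G(z)\sim e^{-z}/\sqrt{\pi z}$ as $z\to\infty$.

We split the chain into a sign and a small distance. Let $\sigma_0=1$ and
\[\sigma_t=\sign(\nu_t\cdot\omega_{t-1})\,\sign(\nu_t\cdot\eta_{t-1}),\qquad U_t=d(\omega_t,\sigma_t\eta_t).\]
Then $c_t=\sigma_t(1-2U_t)$, and $\E\sigma_t=\E c_t$ for $t\geq1$. We say that there is a {\bf switch} at time $t$ if $\sigma_t\neq\sigma_{t-1}$.

In this section $W_t$ is formed from the pair $(\omega_{t-1},\sigma_{t-1}\eta_{t-1})$, which does not change its law. A switch is then the event $W_t\in\mathcal C_{U_{t-1}}$. It depends on $W_t$ only through $\vartheta_t$, and has conditional probability $g(U_{t-1})$. Given $\F_{t-1}$ and $W_t$,
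\[nU_t\sim\Bin(n,p_t),\qquad p_t=\begin{cases}g_{W_t}(U_{t-1})&\text{if there is no switch,}\\1-g_{W_t}(U_{t-1})&\text{if there is a switch.}\end{cases}\]
Once $U_t=0$, it stays there and no further switches occur.

\subsection{An upper bound on the switching rate}

Put $A_t=A(R_t,\vartheta_t)$ and $\mu_t=\mu(Z_t'/\sqrt\lambda)$. Lemma \ref{lem:one} suggests comparing $U_t$ with the recursion $u_t=A_t\sqrt{u_{t-1}}$. Its stationary moments are
\[\Pi(s)=\prod_{j\geq0}a(2^{-j}s),\qquad\text{where }a(s)=\E A_1^s,\quad0<s\leq1.\]

\begin{lemma}\label{lem:prod}
The following hold.
\begin{itemize}
\item[(i)] $a(s)\leq1$, $\;e^{-2s/\lambda}\leq\Pi(s)\leq1$, $\;a(1/2)\leq C\lambda^{1/4}$ and $a(2/3)\leq C\lambda^{1/6}$.
\item[(ii)] $\Pi(1/2)\sim\pi\alpha/2$.
\item[(iii)] $\lambda^{1/6}\Pi(1/3)\leq C\delta\,\Pi(1/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E A_1=2/\pi$ and $\E\log A_1\geq\log(2/\pi)-1/(2\lambda)\geq-1/\lambda$. Jensen's inequality gives the first two claims in (i).

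Let $m_\lambda(s)=\lambda^{s/2}\E\mu_1^s$. It lies between $\E|Z_1|^s$ and $\E(|Z_1|+\sqrt\lambda)^s$. Hence $|\log m_\lambda(s)|\leq Cs$ by Jensen's inequality, and $m_\lambda(s)\to\E|Z_1|^s$. By independence of $Z_1$ and $Z_1'$,
\[a(s)=\Big(\frac2{\pi\lambda}\Big)^{s/2}\frac{m_\lambda(s)}{\sqrt{1+s/\lambda}},\qquad\Pi(s)=\Big(\frac2{\pi\lambda}\Big)^sF(2s/\lambda)\prod_{j\geq0}m_\lambda(2^{-j}s).\]
This completes (i). Since $\E|Z_1|^s=2^{-s/2}\Gamma(1+s)/\Gamma(1+s/2)$, dominated convergence and telescoping give
\[\prod_{k\geq1}m_\lambda(2^{-k})\to2^{-1/2}\Gamma(3/2)=\sqrt{\pi/8},\]
which proves (ii). By (\ref{eq:F}), $F(2/(3\lambda))\leq C\lambda^{-\frac12\log_2(3/2)}F(1/\lambda)$. So (iii) follows from $\frac13-\frac12\log_2\frac32=0.0408\ldots>\frac1{25}$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\Lambda_N=\sum_{t=1}^N\Pb(U_t>0)$. Uniformly in $U_0$ and $N$, we have $\E\sqrt{U_t}\leq3\sqrt\lambda$ for $t\geq1$, and
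\[\sum_{t=1}^N\E g(U_t)\leq(1+o(1))\alpha\Lambda_N+o(1),\qquad\sum_{t=1}^N\E U_t^{2/3}\leq C\delta(1+\alpha\Lambda_N).\]
\end{lemma}

\begin{proof}
Consider one step from $U_0=u$, with $\varphi=\arcsin\sqrt u$ and $0<s\leq1$. By concavity, $\E U_1^s\leq\E p_1^s$. We use that $\vartheta_1$ is uniform and independent of $R_1$. By Lemma \ref{lem:one}(v), each of the events $\vartheta_1<\varphi$ and $\vartheta_1>\varphi$ contributes at most
\[\E e^{-sR_1^2\sin^2\vartheta_1/2}=(1+s/\lambda)^{-1/2}\leq\sqrt{\lambda/s}\]
to $\E p_1^s$. With the Markov property, this proves the first claim. The first event also contributes at most $g(u)\leq\sqrt u$. By Lemma \ref{lem:one}(iv), the second contributes at most $\varphi^sa(s)$. Hence
\begin{equation}\label{eq:step}
\E U_1^s\leq a(s)u^{s/2}+a(s)\sqrt u+\min\big(\sqrt u,\sqrt{\lambda/s}\big).
\end{equation}

Let $S(s)=\sum_{t=1}^N\E U_t^s$ and $S=S(1/2)$. Summing (\ref{eq:step}) gives $S(s)\leq1+2S+a(s)S(s/2)$. Iterate this $K$ times. Since $S(2^{-K}s)\leq\Lambda_N$ and $\Pi(2^{-K}s)\geq e^{-2\lambda^3}$,
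\begin{equation}\label{eq:S}
S(s)\leq K(1+2S)+e^{2\lambda^3}\Pi(s)\Lambda_N.
\end{equation}
For $s\geq1/2$, the minimum in (\ref{eq:step}) is at most $2\lambda^{1/6}u^{1/3}$. So by (\ref{eq:S}) and Lemma \ref{lem:prod},
\begin{align*}
S&\leq3\sqrt\lambda+a(1/2)S(1/4)+a(1/2)S+2\lambda^{1/6}S(1/3)\\
&\leq e^{2\lambda^3}\Pi(1/2)\Lambda_N+C\delta(1+S+\alpha\Lambda_N).
\end{align*}
Thus $S\leq(\pi/2+o(1))\alpha\Lambda_N+o(1)$. In the same way,
\[S(2/3)\leq3\sqrt\lambda+C\lambda^{1/6}(S(1/3)+S)\leq C\delta(1+\alpha\Lambda_N).\]
The remaining claim follows from $g(u)\leq\frac2\pi\sqrt u+u^{2/3}$.
\end{proof}

This already settles the race when absorption is the faster event.

\begin{proposition}\label{pr:stable}
Suppose that $\beta/\alpha\to\infty$. Uniformly in $U_0$, whp there is no switch after time $1$, and the expected hitting time of $0$ by $U$ is at most $C/\min(1,\beta)$.
\end{proposition}

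\begin{proof}
Since $\beta\geq\alpha$, we have $x_n=O(\ell^2)$. From any state, $U_1\leq\sqrt\lambda$ with probability at least $1/2$, by Lemma \ref{lem:upper}. Suppose that this holds, that $|Z_2'|\leq1$ and that $Z_2^2/2>x_n+1$. Then $W_2$ lies outside $\mathcal C_{U_1}$, at distance
\[\lambda^{-1/2}\big(|Z_2|\sqrt{1-U_1}-|Z_2'|\sqrt{U_1}\big)\geq\sqrt{(2x_n+1)/\lambda}\]
from the bounding lines. Lemma \ref{lem:one}(v) gives $p_2\leq1/(2n)$, so $U_2=0$ with conditional probability at least $1/2$. Hence, from any state, $\Pb(U_2=0)\geq G(x_n+1)/8\geq\min(1,\beta)/C$. This bounds the hitting time and shows that $\alpha\sup_N\Lambda_N\to0$. By Lemma \ref{lem:upper}, the expected number of switches after time $1$ tends to $0$.
\end{proof}

\subsection{The absorption rate}

For the rest of this section, $M$ is an arbitrary fixed positive number, and we assume that
\begin{equation}\label{eq:H}
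\beta/\alpha\to b\in[0,\infty),\qquad e^{-M/\lambda}\leq U_0\leq\sqrt\lambda.
\end{equation}
Then $\beta\to0$, so $x_n\to\infty$. We will show that $\lambda\log(1/U_t)$ follows the autoregressive process
\[X_0=\lambda\log(1/U_0),\qquad X_t=\tfrac12X_{t-1}+\tfrac12Z_t^2.\]
Put
\[\zeta=\min\{t:X_t>x_n\},\qquad N=\lfloor M/\alpha\rfloor,\qquad N'=\min(N,\zeta-1),\qquad u_*=e^{-1/\lambda^2}.\]

\begin{lemma}\label{lem:track}
Assume (\ref{eq:H}).
\begin{itemize}
\item[(i)] For $0\leq z\leq M$ and any $x_n'=x_n+o(1)$, $\;\sum_{t\leq z/\alpha}\Pb(X_t>x_n'\mid\F_{t-1})\to bz$ in $L^1$.
\item[(ii)] There is an event $\mathcal G$, holding whp, on which $U_t\leq\delta$ for all $t\leq N$, $U_\zeta=0$ if $\zeta\leq N$, and for $1\leq t\leq N'$,
\[|\lambda\log(1/U_t)-X_t|\leq4\delta^{1/3},\qquad U_t\geq(1-\delta)p_t,\qquad U_t\geq u_*.\]
\end{itemize}
\end{lemma}

\begin{proof}
The summand in (i) is $G(x_n'-X_{t-1}/2)$. The ratio $G(x_n'-x/2)/G(x_n)$ tends to $e^{x/2}$ locally uniformly in $x\geq0$, and is at most $C\sqrt{1+x}\,e^{x/2}$. Also $\E e^{3X_t/4}$ is bounded in $t$ and $n$. So the summand is $G(x_n)e^{X_{t-1}/2}$ up to an $L^1$ error $o(G(x_n))$, uniformly in $t$.

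Add independent $Z_t$ for $t\leq0$, and let $X_t^*=\sum_{j\geq0}2^{-j}Z_{t-j}^2/2$. This process is stationary and ergodic, its law does not depend on $n$, and $\E e^{X_0^*/2}=Q^{-1/2}$. Moreover $|X_t-X_t^*|\leq2^{-t}(M+X_0^*)$. Part (i) now follows from uniform integrability and the $L^1$ ergodic theorem, because $G(x_n)Q^{-1/2}\sim\beta$.

For (ii), put $\kappa=\delta^{1/3}$. Let $\mathcal G$ be the event that, for all $1\leq t\leq N$,
\begin{itemize}
\item[(a)] $U_t\leq\delta$ and $|X_t-x_n|>5\kappa$,
\item[(b)] $\lambda R_t^2\leq\ell^3$, and there is no switch at time $t$ if $U_{t-1}<e^{-\ell^3}$,
\item[(c)] $|U_t/p_t-1|\leq\delta$ if $np_t\geq1/\lambda$, and $U_t=0$ if $np_t\leq e^{-\ell^3}$.
\end{itemize}
The first half of (a) fails with probability $O(\delta^{1/3})$, by Lemma \ref{lem:upper} and Markov's inequality. The second half holds whp, by taking expectations in (i) for $x_n'=x_n\pm6\kappa$ and subtracting. At a given time, (b) or (c) fails with probability at most $3e^{-\ell^3/2}+2e^{-\delta^2/(3\lambda)}$, where the last term is Chernoff's bound. As $N=e^{O(\ell^2)}$, the event $\mathcal G$ holds whp.

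We claim that on $\mathcal G$, if $t\leq N$ and $u=U_{t-1}>0$, then
\begin{equation}\label{eq:ar}
\Big|\lambda\log\frac1{p_t}-\frac\lambda2\log\frac1u-\frac{Z_t^2}2\Big|\leq\kappa.
\end{equation}
If there is no switch, Lemma \ref{lem:one}(i) and (iv), with $\sin^2(\vartheta-\varphi)\geq\sin^2\vartheta-\varphi$, give
\[\tfrac12\sqrt u\,e^{-Z_t^2/(2\lambda)}\leq p_t\leq2(R_t+1)\sqrt u\,e^{-Z_t^2/(2\lambda)+R_t^2\sqrt u}.\]
The left side of (\ref{eq:ar}) is then $O(\ell^3\sqrt\delta)$. If there is a switch, each of its three terms is $O(\ell^3\delta)$. For the first this is Lemma \ref{lem:one}(iii), for the second it is (b), and for the third it follows from $Z_t^2\leq\lambda R_t^2u$. This proves the claim.

Now argue by induction. If $|\lambda\log(1/U_{t-1})-X_{t-1}|\leq4\kappa$, then $|\lambda\log(1/p_t)-X_t|\leq3\kappa$ by (\ref{eq:ar}). For $t<\zeta$, (a) gives $np_t\geq e^{2\kappa/\lambda}$. So $|U_t/p_t-1|\leq\delta$ by (c), and the induction continues. For $t=\zeta$, (a) gives $np_t\leq e^{-2\kappa/\lambda}$, so $U_t=0$. Finally $X_t\leq M+\ell^3$ by (b), which gives $U_t\geq u_*$ for $t\leq N'$.
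\end{proof}

\subsection{The exact switching rate}

\begin{lemma}\label{lem:lln}
Under (\ref{eq:H}), $\;\max_{m\leq N'}\big|\sum_{t=1}^mg(U_t)-\alpha m\big|\to0$ in probability.
\end{lemma}

\begin{proof}
We construct small variables $\chi_t$ that depend only on the last $K$ layers. We then show (a) that their mean is asymptotic to $\alpha$, (b) that they obey a law of large numbers, and (c) that they essentially bound $g(U_t)$ from below. Lemma \ref{lem:upper} will leave no room for a difference.

For fixed $t\geq K$, put $Y_K=u_*$ and $Y_j=A_{t-j}\sqrt{Y_{j+1}}$ for $j=K-1,\ldots,0$. Let
\[B_t=\{Y_0\leq\delta\}\cap\bigcap_{j=0}^{K-1}\{Y_{j+1}\mu_{t-j}^2\leq\delta\},\qquad\chi_t=\tfrac2\pi\sqrt{Y_0}\,\mathbf 1_{B_t}.\]
For $t<K$ put $\chi_t=0$.

(a) For $0\leq k\leq K$ we have $\E Y_{K-k}^s=u_*^{2^{-k}s}\,\Pi(s)/\Pi(2^{-k}s)$. Lemma \ref{lem:prod} thus gives $\E\sqrt{Y_0}\sim\Pi(1/2)\sim\pi\alpha/2$. For fixed $0<s<s'\leq1$ it also gives, for all $k$,
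\begin{equation}\label{eq:ratio}
\frac{\E Y_{K-k}^{s'}}{\E Y_{K-k}^s}\leq\frac{\Pi(s')}{\Pi(s)}\exp\Big(2^{-k}\Big(\frac2\lambda-\frac{s'-s}{\lambda^2}\Big)\Big)\leq\frac{\Pi(s')}{\Pi(s)}.
\end{equation}
Let $\hat\Pb$ be the probability measure with density $\sqrt{Y_0}/\E\sqrt{Y_0}$. To obtain $\E\chi_t\sim\alpha$, we must show that $\hat\Pb(B_t)\to1$. By (\ref{eq:ratio}) and Lemma \ref{lem:prod},
\[\hat\Pb(Y_0>\delta)\leq\delta^{-1/6}\,\frac{a(2/3)\Pi(1/3)}{\Pi(1/2)}\leq C\delta^{5/6}.\]
Next fix $j$, put $s=2^{-j-2}$ and write $\sqrt{Y_0}=Y_{j+1}^s\prod_{i=0}^jA_{t-i}^{2^{-i-1}}$. This shows that $\mu_{t-j}$ and $Y_{j+1}$ are independent under $\hat\Pb$, and that
\[\hat\E\mu_{t-j}^{1/6}=\lambda^{-1/12}\,\frac{m_\lambda(2s+1/6)}{m_\lambda(2s)}\leq C\lambda^{-1/12}.\]
Since moments are log-convex and $s\leq1/4$,
\[\hat\E Y_{j+1}^{1/12}=\frac{\E Y_{j+1}^{s+1/12}}{\E Y_{j+1}^s}\leq\frac{\E Y_{j+1}^{1/3}}{\E Y_{j+1}^{1/4}}\leq\frac{\Pi(1/3)}{\Pi(1/4)}=\frac{a(1/2)\Pi(1/3)}{\Pi(1/2)}\leq C\lambda^{1/12}\delta.\]
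Markov's inequality gives $\hat\Pb(Y_{j+1}\mu_{t-j}^2>\delta)\leq C\delta^{11/12}$. Hence $\hat\Pb(B_t^c)\leq CK\delta^{5/6}\to0$.

(b) We have $0\leq\chi_t\leq\sqrt\delta$, and $\chi_t,\chi_{t'}$ are independent for $|t-t'|\geq K$. So for $m\leq N$, the variance of $\sum_{t\leq m}\chi_t$ is at most $2KN\sqrt\delta\,\E\chi_K\to0$. The partial sums are monotone and $K\alpha\to0$. Comparison with finitely many values of $m$ therefore gives
\begin{equation}\label{eq:chi}
\max_{m\leq N}\Big|\sum_{t\leq m}\chi_t-\alpha m\Big|\to0\quad\text{in }L^2.
\end{equation}

(c) Let $q=(1-\delta)(1-C\delta)$, with $C$ from Lemma \ref{lem:one}(ii). Suppose that $\mathcal G$ and $B_t$ occur, that $K\leq t\leq N'$, and that there is no switch in $(t-K,t]$. Then $U_{t-j}\geq q^2Y_j$ for all $j$. Indeed, this holds for $j=K$, and if it holds for $j+1$, then
\[U_{t-j}\geq(1-\delta)\,g_{W_{t-j}}(q^2Y_{j+1})\geq qA_{t-j}\sqrt{q^2Y_{j+1}}=q^2Y_j.\]
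So on $\mathcal G$ and for $t\leq N'$, the difference $D_t=g(U_t)-q\chi_t$ can be negative only if there is a switch in $(t-K,t]$. The sum $\sum_{t=1}^{N'}D_t^-$ of the negative parts is then at most $K\sqrt\delta$ times the number of switches up to time $N$. That number has bounded mean by Lemma \ref{lem:upper}, so the sum tends to $0$ in probability. It is dominated by $\sum_{t\leq N}\chi_t$, which is bounded in $L^2$, so it also tends to $0$ in $L^1$.

By Lemma \ref{lem:track}(ii), $\alpha\Lambda_N=\alpha\E N'+o(1)$. Lemma \ref{lem:upper} and (\ref{eq:chi}) now give $\E\sum_{t=1}^{N'}D_t\leq o(1)$. As $|D_t|=D_t+2D_t^-$, we get $\E\sum_{t=1}^{N'}|D_t|\to0$. With (\ref{eq:chi}), this proves the lemma.
\end{proof}

\begin{proposition}\label{pr:poisson}
Assume (\ref{eq:H}), and let $m=m_n$ satisfy $\alpha m\to y<\infty$. Let $\mathcal P$ be a Poisson process of rate $1$, and let $\mathcal E$ be an independent exponential variable of rate $b$, with $\mathcal E=\infty$ if $b=0$. Then
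\[\big(\#\{\text{switches up to time }m\},\ \mathbf 1_{\{U_m=0\}}\big)\Longrightarrow\big(\mathcal P(\min(y,\mathcal E)),\ \mathbf 1_{\{\mathcal E\leq y\}}\big).\]
In particular, $\E\sigma_m\to\E e^{-2\min(y,\mathcal E)}=(b+2e^{-(2+b)y})/(2+b)$.
\end{proposition}

\begin{proof}
We may assume that $M>y$. Let $J_t=\mathbf 1_{\{X_t>x_n\}}$. For $t\leq\zeta$, let $I_t$ indicate a switch at time $t$. For $t>\zeta$, let $I_t$ be an independent Bernoulli($\alpha$) variable, and enlarge $\F_t$ accordingly. By Lemmas \ref{lem:lln} and \ref{lem:track}(i), for $z\leq M$ and in probability,
\[\sum_{t\leq z/\alpha}\E[I_t\mid\F_{t-1}]\to z,\qquad\sum_{t\leq z/\alpha}\E[J_t\mid\F_{t-1}]\to bz.\]
By monotonicity the convergence is uniform in $z$, so the largest summand tends to $0$.

For $t\leq\zeta$, the event $J_t=1$ forces $\lambda R_t^2>x_n$, while $I_t$ depends only on the angle. Hence $\E[I_tJ_t\mid\F_{t-1}]\leq e^{-x_n/2}\E[I_t\mid\F_{t-1}]$. For $t>\zeta$ this conditional mean is $\alpha\E[J_t\mid\F_{t-1}]$. So its sum over $t\leq N$ tends to $0$ in probability.

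We finish with the usual martingale argument. For step functions $\phi_1,\phi_2\geq0$ on $[0,M]$, let $\Xi_t=\exp(-\phi_1(\alpha t)I_t-\phi_2(\alpha t)J_t)$ and $q_t=\E[\Xi_t\mid\F_{t-1}]$. The facts above give, in probability,
\[\prod_{t\leq N}q_t\to q_\infty:=\exp\Big(-\int_0^M(1-e^{-\phi_1})-b\int_0^M(1-e^{-\phi_2})\Big).\]
The $q_t$ are predictable, so we can stop the mean one martingale $\prod_{s\leq t}\Xi_s/q_s$ just before $\prod_{s\leq t}q_s$ drops below $q_\infty/2$. The stopped martingale is bounded, and whp it is not stopped before time $N$. Hence $\E\prod_{t\leq N}\Xi_t\to q_\infty$.

This is convergence of Laplace functionals. On the time scale $1/\alpha$, the points of $I$ and $J$ thus converge to independent Poisson processes of rates $1$ and $b$. On $\mathcal G$ and up to time $N$, the first point $\zeta$ of $J$ is the absorption time of $U$, and the proposition follows.
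\end{proof}

\section{Networks with arbitrary correlation}\label{sec:all}

It remains to treat general $h$, and correlations that do not tend to $1$.

\begin{proposition}\label{pr:forget}
Let $1/(2n)\leq\epsilon\leq1/2$, and assume condition (i) of Theorem \ref{th:sens}. Then
\[\E f(\omega)f(\eta)-\E f(\tilde\omega)f(\tilde\eta)\to0,\]
uniformly over all $h$ and all deterministic inputs with $d(\omega,\eta),d(\tilde\omega,\tilde\eta)\in[\epsilon/2,1-\epsilon/2]$. For odd $h$, each of the two terms tends to $0$.
\end{proposition}

\begin{proof}
The last claim follows from the first by taking $(\tilde\omega,\tilde\eta)=(\omega,-\eta)$. Take any sequence of functions and inputs as in the statement. We must show that $H_T(c_0)-H_T(\tilde c_0)\to0$. Note that $T-t_0\to\infty$. By passing to subsequences, it is enough to consider two cases.

\smallskip
\emph{Case 1: $\lambda\geq\lambda_0>0$.} Run the chains $V$ and $\tilde V$ with the same $W_t$. Fix $\gamma\in(0,1/2)$. Since $g$ is strictly concave on $[0,1/2]$ and fixes both endpoints, there is a $\kappa\in(0,1]$ with $g(v)\geq e^{3\kappa}v$ for $v\leq1/2-\gamma$. Define
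\[r_t=\frac{Z_t^2+Z_t'^2}{2\lambda_0}\geq\frac{R_t^2}2,\qquad v_0=\frac\epsilon2,\qquad v_t=e^{-\kappa-r_t}g(v_{t-1}).\]
By Lemma \ref{lem:escape}, whp both $V_t$ and $\tilde V_t$ lie in $[v_t,1-v_t]$ for all $t\leq\log n$.

The chain $(v_t)$ is monotone, its transition law does not depend on $n$, and
\[\log(1/v_t)\leq\tfrac12\log(1/v_{t-1})+r_t+2.\]
Hence $\log(1/v_{t_0})$ is tight. By Fatou's lemma, $\limsup_tv_t>0$ almost surely from any positive starting point. From any $v\geq1/k$, the chain exceeds $1/2-\gamma$ during a run of $\lceil\kappa^{-1}\log k\rceil$ steps with $r_t\leq\kappa$, and such a run has positive probability. By the conditional Borel--Cantelli lemma, the chain almost surely exceeds $1/2-\gamma$ at some time. By tightness and monotonicity, whp it does so before time $\min(T,\log n)$.

At that time $|c_t|,|\tilde c_t|\leq2\gamma$ whp. Lemma \ref{lem:series} gives $|H_{T-t}(c)-H_{T-t}(0)|\leq|c|$. Optional stopping now yields $|H_T(c_0)-H_T(\tilde c_0)|\leq4\gamma+o(1)$.

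\smallskip
\emph{Case 2: $\lambda\to0$.} Here $\beta/\alpha\to0$ by Lemma \ref{lem:crit}. Since $U_t\geq\bar V_t$, Lemmas \ref{lem:escape} and \ref{lem:upper} give
\begin{equation}\label{eq:start}
\lim_{M\to\infty}\liminf_n\Pb\big(e^{-M/\lambda}\leq U_{t_0}\leq\sqrt\lambda\big)=1.
\end{equation}
So the results proved under (\ref{eq:H}) apply from time $t_0$ on, with $b=0$.

For the odd part we may assume that $c_0\geq0$. For fixed $y$, with probability tending to $1-e^{-y}$, there is a switch within $y/\alpha$ steps after $t_0$ while $U_t$ stays below $\delta$. On this event $c_t=\sigma_t(1-2U_t)$ takes both signs. Since $\alpha(T-t_0)\to\infty$, optional stopping gives
\[0\leq H_T^-(c_0)\leq\Pb(c_t>0\text{ for all }t<T)\to0.\]
The same holds for $\tilde c_0$.

For the even part, run the two chains independently, and let $X,\tilde X$ be their autoregressive processes started at time $t_0$. Up to a geometrically decaying term, $X-\tilde X$ is a fixed stationary ergodic process with a symmetric, unbounded marginal. So it goes below $-1$ within $m$ steps, with probability close to $1$ if $m$ is large. By Lemma \ref{lem:track}(ii), whp $\tilde U_t<U_t\leq\delta$ at such a time, and hence $|c_t|<|\tilde c_t|$. As $H_{T-t}^+(c)$ is nondecreasing in $|c|$, optional stopping gives $H_T^+(c_0)-H_T^+(\tilde c_0)\leq o(1)$. Exchanging the two pairs completes the proof.
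\end{proof}

\noindent{\bf Remark.} With $\epsilon=1/n$, the proposition covers every pair of inputs with $\eta\neq\pm\omega$, as do the strong forms of sensitivity in \cite{JSZ}.

\begin{proof}[Proof of Theorem \ref{th:profile}]
Given $\F_{T-1}$ and $\nu_T$, the bits of $\omega_T$ are i.i.d. Each equals $\sign(\nu_T\cdot\omega_{T-1})$ with probability $\Phi(|\nu_T\cdot\omega_{T-1}|/\sqrt{n\lambda})$, where $\Phi$ is the normal distribution function. This tends to $1$ in probability. By consistency, $f(\omega)=\sign(\nu_T\cdot\omega_{T-1})$ whp, and likewise for $\eta$. So $\E f(\omega)\to0$, and the covariance is $\E\sigma_T+o(1)$.

It suffices to treat deterministic inputs with $U_0/\epsilon\to1$, which forces $\epsilon\geq1/(2n)$. Then $\E\sigma_1=1-2g(U_0)=\frac2\pi\arcsin(1-2\epsilon)+o(1)$, and we must prove that
\begin{equation}\label{eq:goal}
\E\sigma_T=\Gamma_n\E\sigma_1+o(1).
\end{equation}
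Passing to a subsequence, assume that $\beta/\alpha\to b$ and $\alpha T'\to y$, with $b,y\in[0,\infty]$. If $b=\infty$, then $\Gamma_n\to1$ and Proposition \ref{pr:stable} gives (\ref{eq:goal}). So let $b<\infty$. Then $\lambda\geq\lambda_n^*/2$ by Lemma \ref{lem:crit}, and (\ref{eq:start}) holds as before.

We first show that whp there is no switch at times $2,\ldots,t_0$. Fix $m\geq2$. If $1\leq t\leq t_0-m$, then $U_0\leq2\epsilon\leq\sqrt\epsilon$, and (\ref{eq:jensen}) gives $\Pb(\sigma_t=-1)=\E V_t\leq2^{-2^{L-t-1}}$. A switch at any given time $t\geq2$ has probability at most $3\sqrt\lambda$. The probability of some switch at times $2,\ldots,t_0$ is therefore at most
\[\sum_{j\geq m-2}2^{-2^j}+3m\sqrt\lambda.\]
Let $n\to\infty$ and then $m\to\infty$.

If $T\leq t_0$, then $\Gamma_n\to1$ and this proves (\ref{eq:goal}). Otherwise, restart the chain at time $t_0$. Proposition \ref{pr:poisson} holds for every sequence of starting points allowed by (\ref{eq:H}), hence uniformly in them. For $y<\infty$ it gives (\ref{eq:goal}) directly.

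If $y=\infty$ and $b>0$, the chain is absorbed within $y'/\alpha$ steps after $t_0$ with probability tending to $1-e^{-by'}$, and $\sigma_t$ is constant from then on. Letting $y'\to\infty$ gives (\ref{eq:goal}). If $y=\infty$ and $b=0$, then $\Gamma_n\to0$, and $\E\sigma_T=\E c_T\to0$ by Proposition \ref{pr:forget} for $h(x)=x(1)$.

This proves (i). Part (ii) follows from Lemma \ref{lem:crit}, since $1/(4\log2)<0.37$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sens}]
Assume (i), and let $\omega'$ be an independent copy of $\omega$. The conditional covariance given the weights is nonnegative, with mean $\E f(\omega)f(\omega^\epsilon)-\E f(\omega)f(\omega')$. Whp both pairs are at a distance in $[\epsilon/2,1-\epsilon/2]$. So the mean tends to $0$ by Proposition \ref{pr:forget}, which gives (ii). For odd $h$, the function $f$ is odd and this mean is the annealed covariance. Thus (ii) implies (iii), which contains (iv).

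Now let $h(x)=x(1)$, and suppose that (i) fails. Along a subsequence, $(\rho_n^*-\rho_n)\log n$ or $\alpha T'$ is bounded above, and either $\lambda\to0$ or $\lambda$ is bounded away from $0$.

If $\lambda\to0$, note that $\Gamma_n=\E e^{-2\alpha\min(T',\mathcal E)}$ with $\mathcal E$ exponential of rate $\beta$. Hence $\Gamma_n\geq\max(\beta/(2\alpha+\beta),e^{-2\alpha T'})$, which is bounded away from $0$. By Theorem \ref{th:profile}, (iv) fails.

If $\lambda$ is bounded away from $0$, then $T'$ must be bounded. For $\eta=\omega^\epsilon$ the covariance equals $\E c_T$. Each power $c_t^k$ is an average of terms $\phi(\omega)\phi(\omega^\epsilon)$, where $\phi(\omega)$ is a product of $k$ bits of $\omega_t$. So $\E c_t^k\geq0$. As $\arcsin$ has nonnegative Taylor coefficients,
\[\E c_{t+1}=\tfrac2\pi\E\arcsin c_t\geq\tfrac2\pi\E c_t.\]
For $t=\min(T,\lfloor L\rfloor-1)\geq0$, (\ref{eq:jensen}) and Jensen's inequality give $\E c_t\geq1-2\epsilon^{2^{-t}}\geq1/2$. Hence $\E c_T\geq\frac12(2/\pi)^{T'+2}$, and (iv) fails again.
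\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
For fixed $\epsilon$, replacing $T'$ by $T$ changes $\Gamma_n$ by at most $2\alpha L\to0$. By Theorem \ref{th:profile} and $\E f(\omega)\to0$, stability is then equivalent to the convergence to $0$ of
\[\frac{2\alpha}{2\alpha+\beta}\big(1-e^{-(2\alpha+\beta)T}\big)\asymp\min\Big(1,\frac\alpha\beta,\alpha T\Big).\]
Together with Lemma \ref{lem:crit}, this proves (i).

Under the assumptions of (ii), Proposition \ref{pr:stable} shows that whp $U_T=0$ and $\sigma_T=\sigma_1$. For any $h$ we thus have $\Pb(f(\omega)\neq f(\omega^\epsilon))\leq\Pb(\sigma_1=-1)+o(1)\leq\sqrt\epsilon+o(1)$.
\end{proof}

\section{Open problems and further directions}

\begin{itemize}
\item Theorem \ref{th:profile} describes the annealed covariance. Does the covariance given the weights have a limit law inside the critical window? The recursion $u_t=A_t\sqrt{u_{t-1}}$ suggests a connection with the infinitely iterated Brownian motion of \cite{CK}.
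\item Gaussian biases as in \cite{J} remove the symmetry between equal and opposite inputs on which our switches rely. Where does the transition lie when both biases and correlated weights are present?
\end{itemize}

\end{document}
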